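# Tail-Adaptive Minimax Estimation of Predictive Kullback–Leibler Risk in Imbalanced Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear mixed model with $n$ units, a fraction $n^{-q}$ of them replicated, Sarkar, Mukherjee and Yano (2026) give the rate $n^{-(1-q)/2}\log n$ for estimating the Kullback–Leibler (KL) risk of a Bayes predictive density. We find the minimax exponent of this problem. It depends on the tails of the random effects as well as on the design, and it is the value of an extremal problem for entire functions. Without replicates it equals

$$1-x^{-1}\operatorname{artanh}\{(1-\rho)\tanh x+\rho\tanh(x/2)\},\qquad \cosh x=1+s/A.$$

Here $A$ is the Gaussian tail parameter of the random effects, and $s$ and $\rho s$ are the smallest sampling variances of a unit before and after its future data are added. One estimator attains the exponent for all $A$, uniformly over a nonparametric class of priors. For bounded random effects its rate is $n^{-1/2+o(1)}$, however scarce the replicates. The lower bound holds for each fixed non-Gaussian prior. The same exponent is optimal for the associated oracle inequality.

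## 1 Introduction

An empirical Bayes (EB) predictive density can be tuned by minimizing an estimate of its KL risk. In Gaussian models this risk is a difference of two expected log-marginals (George, Liang and Xu, 2006). One is taken at the noise level of the observed data. The other is taken at the lower noise level of the past and future data combined, and it is the hard one to estimate.

Sarkar, Mukherjee and Yano (2026), henceforth SMY, estimate this term in linear mixed models (LMMs) by adding noise to more precisely measured units. We call such units *donors*. Donors come mainly from replication, so the guarantee weakens as replicates become rare. We show that units without replicates also carry information about this term, and we quantify how that information grows as the tails of the random effects become lighter.

### 1.1 Predictive Set-up

For units $i=1,\dots,n$, the past and future responses are

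$$y_{ik}=\mathbf x_{ik}'\beta+u_{ik}\gamma_i+\sigma\epsilon_{ik}\quad(k\le K_i),\qquad \tilde y_{ik}=\tilde{\mathbf x}_{ik}'\beta+v_{ik}\gamma_i+\sigma\tilde\epsilon_{ik}\quad(k\le\tilde K_i).$$

The errors are independent standard normals. The $\gamma_i$ are i.i.d. from an unknown law $G$, independently of the errors. We condition on the covariates, whose past and future values may differ. Put

$$u_i^2=\sum_ku_{ik}^2,\quad v_i^2=\sum_kv_{ik}^2,\quad s_i=\frac{\sigma^2}{u_i^2},\quad \tau_i=\frac{\sigma^2}{u_i^2+v_i^2},\quad \kappa_n=\sum_i\tilde K_i .$$

We describe tails by the classes

$$\mathcal H(A,M)=\Big\{G:\int(1+\gamma^4)\,e^{\gamma^2/(2A)}\,dG\le M\Big\},\qquad 0<A\le\infty,\quad M>1.$$

The case $A=\infty$ is a fourth-moment condition, as in SMY.

Throughout, $L=\log n$, $\phi_s$ is the $N(0,s)$ density, and $\ell_{g,s}=\log(g*\phi_s)$. Constants $C$ do not depend on $n$ and may change from line to line.

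### 1.2 Empirical Bayes Predictive Density Estimation

Let $\hat p_\vartheta$ be the Bayes predictive density with working parameters $\vartheta=(b,\varsigma,g)$ in place of $(\beta,\sigma,G)$. The candidate set is

$$\Theta=\{(b,\varsigma,g):\ (b,\varsigma)\in\mathcal K,\ \ g([-M_0,M_0])\ge\pi_0\},$$

where $\mathcal K\subset\mathbb R^d\times(0,\infty)$ is compact and $M_0,\pi_0>0$ are fixed. For a set $I$ of units define

$$\Lambda_I(\vartheta)=\frac1{\kappa_n}\sum_{i\in I}\log\frac{p(\tilde{\mathbf y}_i\mid\beta,\sigma,\gamma_i)}{\hat p_\vartheta(\tilde{\mathbf y}_i\mid\mathbf y_i)} .$$

The KL loss is $\mathcal L_I(\vartheta)=\mathbb E[\Lambda_I(\vartheta)\mid\boldsymbol\gamma,\mathbf y]$, and the KL risk is $\mathcal R_I(\vartheta)=\mathbb E[\Lambda_I(\vartheta)\mid\boldsymbol\gamma]$. We use the subscript $n$ when $I$ contains all units. Data-dependent values of $\vartheta$ are substituted into these functions.

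### 1.3 Our Contributions

Suppose that at least a constant times $n^{1-q}$ units are replicated, with $q<1$, and that $(\beta,\sigma)$ is estimated at rate $n^{-\alpha}$. Theorem 2 of SMY gives the rate $\max\{n^{-(1-q)/2}\log n,\,n^{-\alpha}\}$ for each fixed $g$. Their Corollary 1 is an oracle inequality for prior classes of logarithmic entropy. We improve these results as follows.

(a) We construct a risk estimator that adapts to $A$ and is accurate uniformly over $\Theta$ (Theorem 1). It needs no donors, no overlap of past and future covariates, and no entropy or smoothness condition on the priors. On units that have replicated donors, its exponent is at least that of SMY.

(b) When $\alpha=1/2$, which holds under mild design conditions, the exponent is minimax for every $A$ and every fixed non-Gaussian $g$ (Theorem 2). Normal priors have a quadratic risk, which can be estimated at rate $n^{-1/2}$ (Xu and Zhou, 2011; George, Mukherjee and Yano, 2021). They are therefore the only priors for which this rate is attainable over $\mathcal H(A,M)$.

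(c) We compute the exponent in closed form when replicates are scarce, and we find the level of replication below which donors do not improve it (Theorem 3 and Corollary 2).

(d) The risk is close to a linear functional of $G$ in a convolution model, a problem studied by Butucea and Comte (2009) and Pensky (2017). Kim and Sen (2026) obtain polynomial rates for recovering a Gaussian mixture density at a lower noise level. For $A=\infty$ our exponent is the bias–variance balance over real frequencies familiar from that literature. For finite $A$ it is determined by complex frequencies. Complex analysis was used to bound moduli of continuity in mixture models by Polyanskiy and Wu (2019). Potential theory was used for deterministic extrapolation under a Gaussian window by Batenkov, Demanet and Mhaskar (2019).

### 1.4 Organization of the Paper

Section 2 defines the estimator and Section 3 states the results. Section 4 tabulates the exponent, and Section 5 discusses what remains open. The proofs are in the Appendix.

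## 2 Proposed EB Predictive Density Estimator

We assume the following.

**B1.** $1\le K_i,\tilde K_i\le C$, all covariates are bounded by $C$, and $u_i,v_i\ge1/C$.

**B2.** For a given $\alpha\in(0,1/2]$, we have $\|\hat\beta-\beta\|+|\hat\sigma-\sigma|=O_p(n^{-\alpha})$, uniformly over the laws $G$ under consideration.

Let $Z_i=u_i^{-2}\sum_ku_{ik}(y_{ik}-\mathbf x_{ik}'\beta)$. Let $W_i$ be the same least squares statistic computed from the past and future data together. Given $\gamma_i$, these have laws $N(\gamma_i,s_i)$ and $N(\gamma_i,\tau_i)$.

Let $\mathrm{RSS}_i$ be the residual sum of squares from regressing $y_{ik}-\mathbf x_{ik}'b$ on $u_{ik}$ within unit $i$. Define $\widetilde{\mathrm{RSS}}_i$ likewise with the future data included. Completing the square in $\gamma$ shows that the $i$th summand of $\Lambda_I$ equals

$$r_i+\ell_{g,\varsigma^2/u_i^2}(Z_i+d_i)-\ell_{g,\varsigma^2/(u_i^2+v_i^2)}(W_i+\tilde d_i).\tag{1}$$

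Here $d_i$ and $\tilde d_i$ are linear forms in $\beta-b$ with bounded coefficients, and

$$r_i=\tfrac12\log\frac{s_i}{\tau_i}+\tilde K_i\log\frac\varsigma\sigma-\tfrac12\sum_k\tilde\epsilon_{ik}^2+\frac{\widetilde{\mathrm{RSS}}_i-\mathrm{RSS}_i}{2\varsigma^2}$$

involves neither $\gamma_i$ nor $g$. At $\vartheta=(\beta,\sigma,g)$, the risk of unit $i$ is therefore $\psi_i(\gamma_i)$, where

$$\psi_i=\tfrac12\log(s_i/\tau_i)+\ell_{g,s_i}*\phi_{s_i}-\ell_{g,\tau_i}*\phi_{\tau_i}.\tag{2}$$

This is the representation of George, Liang and Xu (2006) that SMY use.

### 2.1 Estimating the fixed effects and the variance

The moment method of Hildreth and Houck (1968) gives $\alpha=1/2$ without replicates.

**Lemma 1.** Assume B1. Suppose the averaged Gram matrices of $(\mathbf x_{i1}',u_{i1})$ and of $(1,u_{i1}^2)$ have eigenvalues bounded away from zero. Then there are estimators satisfying B2 with $\alpha=1/2$, uniformly over $\mathcal H(\infty,M)$.

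### 2.2 Estimating the KL risk

Let $\hat Z_i$ be $Z_i$ with $\hat\beta$ in place of $\beta$. Group the units into $O(L^2)$ bins according to the value of $\lfloor L^2u_i^{-2}\rfloor$. For a nonempty bin $B$, let $\hat P_B$ be the empirical law of $\{\hat Z_i:i\in B\}$, and put

$$P_B^{G',\varsigma}=|B|^{-1}\sum_{i\in B}G'*\phi_{\varsigma^2/u_i^2},\qquad \varepsilon_B=L\,(|B|^{-1/2}+n^{-\alpha}).$$

Call a law $G'$ *compatible* if

$$\big|\hat P_B(S)^{1/2}-P_B^{G',\hat\sigma}(S)^{1/2}\big|\le\varepsilon_B\quad\text{for every bin }B\text{ and every half-line }S.$$

These constraints are linear in $G'$.

Let $\hat A$ be the smallest $A\in[0,\infty]$ for which $\mathcal H(A,L)$ contains a compatible law, with the convention $\mathcal H(0,L)=\{\delta_0\}$. Let $\hat G$ be such a law, and put $\hat G=\delta_0$ if there is none. The minimum is attained because the compatible laws form a weakly closed set, while the classes $\mathcal H(A,L)$ are weakly compact, nested and right-continuous in $A$.

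Choosing the simplest law in a confidence band goes back to Donoho (1988). Ignatiadis and Wager (2022) use such bands in EB problems.

Our risk estimate is the mean of $\Lambda_I$ under the fitted model:

$$\hat R_I(\vartheta)=\mathbb E_{\hat\beta,\hat\sigma,\hat G}\,\Lambda_I(\vartheta).$$

Given a class $\Theta_0\subset\Theta$, the proposed predictive density is $\hat p_{\hat\vartheta}$, where $\hat\vartheta$ minimizes $\hat R_n$ over $\Theta_0$ to within $1/n$.

## 3 Theory

Two further assumptions describe the design.

**B3.** There are fixed pairs $(\underline s_j,q_j)\in(0,\infty)\times[0,1]$, $j=1,\dots,J$, with $q_1=0$. For each $j$ with $q_j<1$, at least $L^{-C}n^{1-q_j}$ units have $s_i\le\underline s_j+1/L$.

**B4.** The units split into strata $N_1,\dots,N_J$ with $|N_j|\le L^Cn^{1-q_j}$. For constants $\underline\tau_j\in(0,\underline s_j)$, every $i\in N_j$ has $s_i\ge\underline s_j$ and $\tau_i\ge\underline\tau_j$. If $q_j<1$, at least $L^{-C}n^{1-q_j}$ units of $N_j$ have $\tau_i\le\underline\tau_j+1/L$.

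In the design of SMY, the $u_{ik}$ are drawn from a density that is positive at its extreme point $\bar u$. Put $s=\sigma^2/\bar u^2$. A unit with at least $k$ observations then has $s_i\le s/k+1/L$ with probability at least of order $L^{-k}$. So B3 holds almost surely for large $n$, with the pairs $(s,0)$ and $(s/2,q)$.

Strata defined by $(K_i,\tilde K_i)$ satisfy B4 when their sizes are of order $n^{1-q_j}$ and the covariate law has polynomial mass near its extreme corner. Discrete covariates are allowed.

We now define the exponent. Let $\alpha_j=\min\{\alpha,(1-q_j)/2\}$. For $\zeta=t+\mathrm i\xi$, set

$$Q_0(\zeta)=\frac{A\xi^2}2,\qquad Q_j(\zeta)=\frac{\underline s_jt^2+(2A+\underline s_j)\xi^2}{2}-\alpha_j,\qquad Q=\min_{0\le j\le J}Q_j .$$

Call $c\log|F|$ *admissible* if $c>0$, $F$ is entire, and $c\log|F|\le Q$ on $\mathbb C$. Let $U$ be the pointwise supremum of the admissible functions. For $A=\infty$, let $U(t)=Q(t)$ for real $t$; the restriction of $Q$ to $\mathbb R$ does not involve $A$. Define

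$$\mathcal E(\tau)=\inf_{t\in\mathbb R}\{\tau t^2/2-U(t)\},\qquad \mathcal E_*=\min_{1\le j\le J}\{q_j+\mathcal E(\underline\tau_j)\}.$$

**Theorem 1.** Assume B1–B3, and fix $A\in(0,\infty]$ and $M>1$. For any deterministic sets $I=I_n$, with probability tending to one uniformly over $G\in\mathcal H(A,M)$,

$$\sup_{\vartheta\in\Theta}|\hat R_I(\vartheta)-\mathcal R_I(\vartheta)|\le L^C\Big\{n^{-\alpha}+\frac1n\sum_{i\in I}n^{-\mathcal E(\tau_i)}\Big\}.$$

Under B4 the right side is at most $L^Cn^{-\mathcal E_*}$. Both bounds also hold with $\mathcal L_I$ in place of $\mathcal R_I$.

Because the bound is uniform, it covers the plug-in choice $\vartheta=(\hat\beta,\hat\sigma,g)$ when $(\beta,\sigma)$ is interior to $\mathcal K$. It also gives an oracle inequality.

**Corollary 1.** Assume B1–B4 and let $\Theta_0\subset\Theta$ be arbitrary. With probability tending to one uniformly over $\mathcal H(A,M)$,

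$$\mathcal R_n(\hat\vartheta)-\inf_{\Theta_0}\mathcal R_n\le L^Cn^{-\mathcal E_*}.$$

The same holds for the loss $\mathcal L_n$.

Neither exponent can be improved.

**Theorem 2.** Assume B1 and B4. Let $(\beta,\sigma)$ be known, and compute $\mathcal E_*$ with $\alpha=1/2$. Fix $A\in(0,\infty]$, $M>1$, $\varepsilon>0$, and any prior $g$ that is neither normal nor a point mass.

(a) With the infimum taken over all estimators,

$$\liminf_{n\to\infty}\ \inf_{\hat R}\ \sup_{G\in\mathcal H(A,M)}\mathbb P\big\{|\hat R-\mathcal R_n(\beta,\sigma,g)|\ge n^{-\mathcal E_*-\varepsilon}\big\}\ge\tfrac12 .$$

(b) There is a bounded sequence $\mu_n$ with the following property. For every rule that chooses between the priors $g$ and $\delta_{\mu_n}$, there is a $G\in\mathcal H(A,M)$ under which the chosen prior has excess risk at least $n^{-\mathcal E_*-\varepsilon}$ with probability at least $1/2-o(1)$.

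The next proposition allows a comparison with SMY.

**Proposition 1.**

(i) $\mathcal E$ is nondecreasing, with values in $[0,\alpha]$. If $\tau\ge\underline s_j$, then $\mathcal E(\tau)\ge\alpha_j$. The inequality is strict if $\tau>\underline s_j$ and $\alpha_j<\alpha$.

(ii) As $A\uparrow\infty$, $\mathcal E(\tau)$ decreases to its value at $A=\infty$.

(iii) If $\alpha=1/2$, then $\mathcal E_*<1/2$.

Under the support condition of SMY, a unit with one past and one future observation has $\tau_i\ge s/2$. By (i), Theorem 1 gives such units an exponent of at least $\min\{\alpha,(1-q)/2\}$, already for $A=\infty$.

The estimator of SMY omits the future terms of units that have no donor, whereas $\mathcal R_n$ includes them. These terms matter. By (iii) and Theorem 2, the rate $n^{-1/2}\log n$ cannot hold uniformly in $G$ for the full risk, even when $q=0$.

### 3.1 Proof Overview

Consider the Fourier transform of the difference between the distribution functions of $\hat G$ and $G$, at the complex frequency $\sqrt L\,\zeta$. Up to logarithms, the tail condition bounds it by $n^{Q_0(\zeta)}$, and the $j$th group of units bounds it by $n^{Q_j(\zeta)}$. The transform is entire, so these bounds improve to $n^{U}$. Smoothing at variance $\tau$ multiplies it by $n^{-\tau t^2/2}$, which gives $\mathcal E(\tau)$.

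For the lower bound, a high power of a nearly extremal $F$ yields a perturbation of $G$ that the data cannot detect. It remains to show that this perturbation changes the risk of the given prior. The marginal density of a non-Gaussian prior has a complex zero, so its score has a pole. The residue at that pole prevents the score from being too small at high frequencies.

### 3.2 Highly data-scarce regime

Write $s=\underline s_1$. For $A<\infty$ and $\rho\in(0,1]$, put

$$x=\operatorname{arcosh}(1+s/A),\qquad E_A(\rho)=1-\frac1x\operatorname{artanh}\{(1-\rho)\tanh x+\rho\tanh(x/2)\}.$$

**Theorem 3.** For $A<\infty$ we have $\mathcal E(\rho s)\ge2\alpha E_A(\rho)$. Equality holds if $\alpha_j\le2\alpha E_A(\underline s_j/s)$ for every $j$ with $\underline s_j<s$. In particular, for a single stratum, as in a design without replicates, the minimax exponent is $E_A(\underline\tau_1/s)$. Moreover, for $\rho<1$,

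$$E_A(\rho)>\frac\rho2=\lim_{A\to\infty}E_A(\rho),\qquad E_A(\rho)\ge\frac12-\frac{\log(2/\rho)}{2x}.\tag{3}$$

Suppose that $\int e^{a\gamma^2}dG<\infty$ for every $a$, as when $G$ has bounded support. Then $A$ may be taken arbitrarily small. Since B1 implies B3 with $J=1$, the uniform error is $O_p(n^{-\alpha+\varepsilon})$ for every $\varepsilon>0$ under B1 and B2 alone. This concerns the full Bayes predictive density. The result of SMY for this regime, their Theorem 3, concerns a modified density that applies no shrinkage to units without donors.

The basic design with replicates has $K_i\le2$, $\tilde K_i=1$, and a common extreme value for the past and future covariates.

**Corollary 2.** Let $\alpha=1/2$ and $J=2$, with $(\underline s_j,\underline\tau_j,q_j)$ equal to $(s,s/2,0)$ and $(s/2,s/3,q)$. Set $E_\infty(\rho)=\rho/2$. For $1/3\le q\le1$ and $0<A\le\infty$,

$$\mathcal E_*=\max\{(1-q)/2,\ E_A(1/2)\}.$$

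In this range, the exponent of SMY is optimal exactly when $q\le1-2E_A(1/2)$.

## 4 Numerical Illustration

Table 1 evaluates the formula of Corollary 2. Larger exponents mean faster rates.

| | $q=1/3$ | $q=1/2$ | $q=3/4$ | $q=1$ |
|---|---|---|---|---|
| SMY, Theorem 2 | 0.333 | 0.250 | 0.125 | not covered |
| $A=\infty$ | 0.333 | 0.250 | 0.250 | 0.250 |
| $A=4s$ | 0.333 | 0.270 | 0.270 | 0.270 |
| $A=s$ | 0.333 | 0.308 | 0.308 | 0.308 |
| $A=s/4$ | 0.362 | 0.362 | 0.362 | 0.362 |
| $A\downarrow0$ | 0.500 | 0.500 | 0.500 | 0.500 |

*Table 1. The exponent of SMY and the minimax exponent $\mathcal E_*$.*

## 5 Discussion

Replication and light tails both help in estimating predictive risk, and the envelope $U$ describes how they combine. Our upper and lower bounds match in the exponent, but we have not determined the subpolynomial factors. Where our exponent equals that of SMY, we do not claim a smaller logarithmic factor. The lower bound treats $(\beta,\sigma)$ as known, so it does not settle designs in which these parameters cannot be estimated at rate $n^{-1/2}$. Random effects that depend on the covariates are also outside our scope.

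## 6 Appendix

We write $\mathcal Fh(z)=\int e^{-\mathrm izy}h(y)\,dy$ and $\|h\|_*=\int(1+|y|)|h(y)|\,dy$. By B1, all $s_i$ and $\tau_i$ lie in a compact subset of $(0,\infty)$.

Uniformly over priors with $g([-M_0,M_0])\ge\pi_0$ and over $\tau$ in such a compact set,

$$|\ell_{g,\tau}'(y)|\le C(1+|y|),\qquad \ell''_{g,\tau}\ge-C.\tag{4}$$

Indeed, $\ell'_{g,\tau}=\mathbb E(\gamma-y\mid y)/\tau$ and $\ell''_{g,\tau}=\operatorname{Var}(\gamma\mid y)/\tau^2-1/\tau$. As in Jiang and Zhang (2009), Jensen's inequality gives

$$\mathbb E\Big\{\frac{(\gamma-y)^2}{2\tau}\,\Big|\,y\Big\}\le-\log\int e^{-(\gamma-y)^2/(2\tau)}dg\le\frac{(|y|+M_0)^2}{2\tau}-\log\pi_0 .$$

### 6.1 Proof of Lemma 1

Write $y_{i1}=\mathbf x_{i1}'\beta+u_{i1}\mathbb E\gamma+e_i$. The $e_i$ are independent and centered, with bounded fourth moments, and $\mathbb Ee_i^2=\sigma^2+u_{i1}^2\operatorname{Var}\gamma$. Least squares on $(\mathbf x_{i1},u_{i1})$ therefore estimates $\beta$ with error $O_p(n^{-1/2})$. Its residuals satisfy $n^{-1}\sum|\hat e_i^2-e_i^2|=O_p(n^{-1/2})$. Hence the intercept in the regression of $\hat e_i^2$ on $(1,u_{i1}^2)$ is $\sigma^2+O_p(n^{-1/2})$. Take $\hat\sigma^2$ to be the larger of this intercept and $1/n$. ∎

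### 6.2 Proof of Proposition 1

(i) The constant $-\alpha$ is admissible, so $-\alpha\le U\le Q\le0$ on $\mathbb R$. The function $\tau t^2/2-Q(t)$ is continuous and tends to infinity with $|t|$. It equals $\alpha$ at $t=0$ and is at least $\alpha_j+(\tau-\underline s_j)t^2/2$. These facts give (i).

(ii) $Q$ increases with $A$, and hence so does $U$. Since $Q(\zeta)\ge Q(t)+A\xi^2/2$, the function $k-\frac A2\operatorname{Re}(\zeta-t_0)^2$ is admissible whenever it lies below $Q$ on $\mathbb R$. On $\mathbb R$, $Q$ is bounded and continuous. So this holds for any $k<Q(t_0)$ once $A$ is large. Thus $U\uparrow Q$ on $\mathbb R$, which gives (ii).

(iii) By (ii) we may take $A<\infty$. Among the $j$ with $q_j=0$, choose one with the smallest $\underline s_j$. Take $k=-\frac12+A\underline s_jt_0^2/\{2(A+\underline s_j)\}$. The parabola in (ii) then lies below $Q_j$ on $\mathbb R$ and touches it at $t_1=At_0/(A+\underline s_j)$. For small $t_0>0$ it also lies below all the other $Q_{j'}$. Hence $\mathcal E_*\le\frac12-(\underline s_j-\underline\tau_j)t_1^2/2<\frac12$. ∎

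### 6.3 Proof of Theorem 1 and Corollary 1

**Step 1: the true law is compatible.** Let $\mathbb P_B$ be the empirical law of the $Z_i$ in bin $B$, and let $P_B=P_B^{G,\sigma}$ be its mean. For a fixed half-line $S$, Bernstein's inequality gives, with probability at least $1-2n^{-3}$,

$$|\mathbb P_B(S)-P_B(S)|\le C\big\{\sqrt{P_B(S)L/|B|}+L/|B|\big\}.$$

This implies $|\mathbb P_B(S)^{1/2}-P_B(S)^{1/2}|\le C\sqrt{L/|B|}$. Take a union bound over the bins and over the half-lines whose $P_B$-measure is a multiple of $1/n$. Monotonicity extends the bound to all half-lines, at an extra cost of $n^{-1/2}$.

By B2, with probability tending to one, $\|\hat\beta-\beta\|+|\hat\sigma-\sigma|\le\sqrt L\,n^{-\alpha}$. On this event $\max_i|\hat Z_i-Z_i|\le C\sqrt L\,n^{-\alpha}$.

The Hellinger distance between normal laws is Lipschitz in their means and variances on the relevant range, and it does not increase under mixing. So $P_B^{G',\varsigma}(S)^{1/2}$ is Lipschitz in $\varsigma$ and in the endpoint of $S$, uniformly in $G'$.

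It follows that $G$ is compatible with probability tending to one. Once $L\ge M$, the definition of $\hat G$ then gives

$$G,\hat G\in\mathcal H(A,L),\qquad \big|P_B^{\hat G,\sigma}(S)^{1/2}-P_B^{G,\sigma}(S)^{1/2}\big|\le3\varepsilon_B\quad\text{for all }B,S.\tag{5}$$

Steps 2 and 3 are deterministic consequences of (5).

**Step 2: bounds at complex frequencies.** Let $D(y)=\hat G(-\infty,y]-G(-\infty,y]$ and $F=\mathcal FD$. We claim that

$$|F(\sqrt L\,\zeta)|+|F'(\sqrt L\,\zeta)|\le L^Cn^{Q(\zeta)},\tag{6}$$

for all complex $\zeta$ if $A<\infty$, and for real $\zeta$ if $A=\infty$. In the latter case read $A\xi^2=0$.

By Markov's inequality, $|D(y)|\le L(1+y^4)^{-1}e^{-y^2/(2A)}$. So $F$ is entire when $A<\infty$. Since $\sqrt L\,|\xi y|-y^2/(2A)\le LA\xi^2/2$, the left side of (6) is at most $CLn^{Q_0(\zeta)}$.

It remains to prove the bound with $Q_j$ on the bounded set $\{Q_j<Q_0\}$. This set is empty if $q_j=1$. Otherwise, B3 provides a bin $B$ with $\varepsilon_B\le L^Cn^{-\alpha_j}$ and $s_B:=\max_{i\in B}s_i\le\underline s_j+C/L$. Put $D_B=|B|^{-1}\sum_{i\in B}D*\phi_{s_i}$.

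Consider the half-line that starts at $y$ and points away from the origin. Let $p(y)$ be the larger of its probabilities under $P_B^{G,\sigma}$ and $P_B^{\hat G,\sigma}$. By (5),

$$|D_B(y)|\le\min\{6\varepsilon_B\sqrt{p(y)},\ p(y)\}.$$

If $A<\infty$, Chernoff's bound gives $p(y)\le Le^{-y^2/\{2(A+s_B)\}}$. If $A=\infty$, then $p(y)\le CL(1+|y|)^{-4}$, and we split the Fourier integral at $|y|=n$. In both cases, for bounded $\zeta$,

$$|\mathcal FD_B(\sqrt L\,\zeta)|+|(\mathcal FD_B)'(\sqrt L\,\zeta)|\le L^Cn^{-\alpha_j+(A+s_B)\xi^2}.$$

Now $\mathcal FD_B=Fk_B$, where $k_B(z)=|B|^{-1}\sum_{i\in B}e^{-s_iz^2/2}$. The $s_i$ in a bin differ by $O(L^{-2})$. So at $z=\sqrt L\,\zeta$ we have $|k_B|\asymp n^{-s_B(t^2-\xi^2)/2}$ and $|k_B'|\le C\sqrt L\,|k_B|$. Dividing by $k_B$ proves (6).

For $A<\infty$, (6) says that $L^{-1}\log|L^{-C}F(\sqrt L\,\cdot)|$ is admissible, and likewise for $F'$. So, for every $A$,

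$$|F(\sqrt L\,t)|+|F'(\sqrt L\,t)|\le L^Cn^{U(t)},\qquad t\in\mathbb R.\tag{7}$$

**Step 3: from transforms to log-marginals.** Let $\ell$ be any function satisfying the bounds (4). We show that

$$\Big|\int\ell\,d\{(\hat G-G)*\phi_\tau\}\Big|=\Big|\int\ell'\,(D*\phi_\tau)\Big|\le L^Cn^{-\mathcal E(\tau)}.\tag{8}$$

The region $|y|>n$ contributes at most $CLn^{-2}$ to the second integral.

Put $h(y)=\ell'(y)(y+\mathrm i)^{-1}\mathbf 1\{|y|\le n\}$. By (4), $h$ is bounded and $\int_{-R}^R|\ell''|\le CR$ for $R\ge1$. Summing over dyadic intervals shows that $h$ has total variation $O(L)$. Thus $|\mathcal Fh(z)|\le C\min\{n,L/|z|\}$ for real $z$.

The transform of $(y+\mathrm i)(D*\phi_\tau)(y)$ is bounded by

$$C(1+|z|)\{|F(z)|+|F'(z)|\}e^{-\tau z^2/2}.$$

By (7), this is at most $L^Cn^{-\mathcal E(\tau)}$ for $|z|\le L$, and at most $L^C|z|e^{-\tau z^2/2}$ elsewhere. Parseval's identity gives (8).

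Apply (8) to the two log-marginals in (1), and use $\mathcal E(s_i)\ge\mathcal E(\tau_i)$. This bounds the effect of replacing $G$ by $\hat G$. By (1) and (4), $\mathbb E_{\beta,\sigma,\hat G}\Lambda_I(\vartheta)$ is locally Lipschitz in $(\beta,\sigma)$, with constant $CL$. Hence

$$\sup_\Theta|\hat R_I-\mathbb E\Lambda_I|\le L^C\Big\{n^{-\alpha}+n^{-1}\sum_{i\in I}n^{-\mathcal E(\tau_i)}\Big\}.\tag{9}$$

**Step 4: conditional risk and loss.** We show that

$$\mathbb E\sup_\Theta|\Lambda_I-\mathbb E\Lambda_I|\le C\sqrt{L/n}.\tag{10}$$

The centered average of the $r_i$ is a polynomial in $(b,1/\varsigma)$ whose coefficients have variance $O(1/n)$. The log-marginals are bounded in absolute value by $C(1+y^2)$. So values of $Z_i$ or $W_i$ outside $[-n,n]$ contribute $O(n^{-2})$ in expectation.

For the remaining values, write

$$\ell_{g,\tau}(y)=\log\phi_\tau(y)+\Gamma_g(y/\tau,1/\tau),\qquad \Gamma_g(a,p)=\log\int e^{a\gamma-p\gamma^2/2}\,dg .$$

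The function $\Gamma_g$ is convex, and it lies between $\log\pi_0-|a|M_0-pM_0^2/2$ and $a^2/(2p)$. For $R\ge1$, the functions $R^{-2}\Gamma_g(Ra,p)$ are thus uniformly bounded, and hence uniformly Lipschitz, on compact rectangles in $\mathbb R\times(0,\infty)$.

Uniformly bounded and Lipschitz convex functions on a planar rectangle have sup-norm $\delta$-entropy $O(1/\delta)$ (Bronshtein, 1976). Apply this for each dyadic $R\le2n$, and discretize $(b,\varsigma)$. The log-marginals in (1), viewed as functions of $(i,y)$, then have $\delta$-entropy at most $CL/\delta$ in the norm $\sup_{i,\,|y|\le n}|\cdot|/(1+y^2)$. Since $Z_i$ and $W_i$ have bounded fourth moments, symmetrization and Dudley's entropy integral give (10).

By Jensen's inequality, (10) also holds with $\mathcal R_I$ or $\mathcal L_I$ in place of $\Lambda_I$. With (9) and Markov's inequality, this proves the first bound of the theorem. The second follows from B4, the monotonicity of $\mathcal E$, and $\mathcal E_*\le\alpha$.

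Finally, the excess risk of $\hat\vartheta$ is at most twice the uniform error plus $1/n$. This proves Corollary 1. ∎

### 6.4 Proof of Theorem 2

We write $\ell_\tau=\ell_{g,\tau}$.

#### 6.4.1 A supplementary lemma

The lemma detects a pole of the score with a shrinking Gaussian window, as in the FBI transform (Sjöstrand, 1982). It also shows that averaging over the design cannot cancel the pole.

**Lemma 2.** Fix $\tau_*>0$ and let $\nu\asymp\sqrt L$. Let $N_*$ be a set of units with $\tau_i\ge\tau_*$, of which a fraction at least $L^{-C}$ have $\tau_i\le\tau_*+1/L$. Define

$$\mathcal J(f)=|N_*|^{-1}\sum_{i\in N_*}\int\ell'_{\tau_i}\,(f*\phi_{\tau_i-\tau_*}).$$

There is a constant $b_*=b_*(g,\tau_*)$ with the following property. For every sufficiently small $\lambda>0$ there is an $a_1\in\mathbb R$ such that $w=e^{\nu\Phi}$, with $\Phi(y)=\mathrm i(y-a_1)-\lambda(y-a_1)^2/2$, satisfies $|\mathcal J(w)|\ge e^{-b_*\nu}$ for all large $n$.

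*Proof.* **Choice of a zero.** The function $m_\tau=g*\phi_\tau$ is entire, and $|m_\tau(z)|\le Ce^{(\operatorname{Im}z)^2/(2\tau)}$. If $m_{\tau_*}$ had no zero, Hadamard's theorem would make it a normal density. Then $g$ would be normal or a point mass. So $m_{\tau_*}$ has a zero. It is not real, and by conjugation we may take its imaginary part $b_0$ to be positive.

Let $\lambda<1/b_0$ and $\varphi(b)=b-\lambda b^2/2$, which is strictly increasing on $[0,1/\lambda]$. We claim that there is a zero $z_1=a_1+\mathrm ib_1$ with $0<b_1\le b_0$ such that every other zero $a+\mathrm ib$ with $0<b\le1/\lambda$ satisfies

$$\varphi(b)+\lambda(a-a_1)^2/2>\varphi(b_1)=:\varrho.\tag{11}$$

If not, we can move repeatedly to a zero that violates (11). This gives infinitely many zeros with strictly decreasing imaginary parts, whose real parts satisfy $\sum(a_{k+1}-a_k)^2<\infty$. By Cauchy–Schwarz, the first $k$ of them lie in a disc of radius $o(\sqrt k)$. But Jensen's formula allows only $O(R^2)$ zeros in a disc of radius $R$. The claim follows.

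Note that the left side of (11) is $-\operatorname{Re}\Phi(a+\mathrm ib)$, and that $\varrho<1/(2\lambda)$.

**Motion of the zero.** We use the classical Hermite splitting of a multiple zero under the heat flow. Let $z_1$ have multiplicity $r$, and let $N$ be standard normal. For a constant $c_r\ne0$, and locally uniformly in $v$,

$$m_{\tau_*+h}(z_1+\sqrt h\,v)=\mathbb E\,m_{\tau_*}\big(z_1+\sqrt h\,(v+N)\big)=c_rh^{r/2}\{\mathbb E(v+N)^r+O(\sqrt h)\}.$$

The polynomial $\mathbb E(v+N)^r$ has simple zeros $\mathrm i\chi_1,\dots,\mathrm i\chi_r$, where the $\chi_l$ are the real zeros of a Hermite polynomial. By Rouché's theorem, the zeros of $m_{\tau_*+h}$ near $z_1$ are $z_l(h)=z_1+\mathrm i\chi_l\sqrt h+O(h)$. Since $\Phi(z_1)=-\varrho$ and $\Phi'(z_1)=\mathrm i(1-\lambda b_1)$,

$$\Phi(z_l(h))=-\varrho-(1-\lambda b_1)\chi_l\sqrt h+O(h).\tag{12}$$

The first two terms on the right are real.

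**Residues.** Put $\nu_h=\nu/(1+\lambda\nu h)$ and $X=\nu-\nu_h$. Completing the square gives

$$w*\phi_h=(\nu_h/\nu)^{1/2}\exp\{\nu_h\Phi-X/(2\lambda)\}.$$

Let $K(h)=(2\pi\mathrm i)^{-1}e^{\nu\varrho}\int\ell'_{\tau_*+h}\,(w*\phi_h)$.

Replace the segment $[a_1-R,a_1+R]$ of the real line by the other three sides of a rectangle. Take $\lambda R^2/2>\varrho$ and the height in $(b_1,1/\lambda)$, and choose the sides to avoid the zeros of $m_{\tau_*}$. On the new contour, $-\operatorname{Re}\Phi$ exceeds $\varrho$ by a fixed margin. By (11), the same holds at the enclosed zeros of $m_{\tau_*+h}$ other than the $z_l(h)$, provided $h\le h_0$ for a small $h_0$.

The poles of $\ell'=m'/m$ have residues equal to the multiplicities of the zeros. Put $c'=1/(2\lambda)-\varrho>0$. For some $c''>0$ and all $h\le h_0$, (12) gives

$$K(h)=\Big(\frac{\nu_h}\nu\Big)^{1/2}\sum_{l=1}^r\exp\big\{-c'X-(1-\lambda b_1)\chi_l\nu_h\sqrt h+O(\nu_hh)\big\}+O(e^{-c''\nu}).\tag{13}$$

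For $h>h_0$, $\nu_h$ is bounded above and below, so $K(h)=O(e^{-c'\nu})$ directly.

Since $X=\lambda\nu\nu_hh$, we have $\nu_h\sqrt h\le\sqrt{X/\lambda}$ and $\nu_hh\le1/\lambda$. There are three consequences.

- If $\nu^{-3/2}\le h\le h_0$, then $X\ge\sqrt\nu/C$, and (13) is $O(e^{-\sqrt\nu/C})$.
- If $h<\nu^{-3/2}$, then $\nu_hh\le\nu^{-1/2}$, so every term of the sum in (13) has positive real part.
- If moreover $h\le1/L$, then $X=O(1)$, and these real parts are bounded away from zero.

Averaging over $h=\tau_i-\tau_*$ gives a real part of at least $L^{-C}-O(e^{-\sqrt\nu/C})$. As $\sqrt\nu\asymp L^{1/4}$, we conclude that $|\mathcal J(w)|\ge L^{-C}e^{-\nu\varrho}$. Since $\varrho\le b_0$, the lemma holds with $b_*=b_0+1$. ∎

#### 6.4.2 Construction of the two hypotheses

By Proposition 1(ii) and the nesting of the classes, we may assume $A<\infty$.

**Step 1: a nearly extremal function with slack.** For an admissible $c\log|F|$, put

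$$p_j(t)=c\log|F(t)|-\underline\tau_jt^2/2-q_j,\qquad p_*=\max_{j,t}p_j(t).$$

By the definition of $\mathcal E_*$ and Proposition 1(iii), we can arrange that

$$p_*>\max\{-\mathcal E_*-\varepsilon,\,-1/2\}.\tag{14}$$

We now modify $F$ while preserving (14). First, replace $(c,F)$ by $(c/2,\,F(\zeta)\overline{F(\bar\zeta)})$. This makes $F\ge0$ on $\mathbb R$.

Next, take a small $\varepsilon'>0$. Put $A'=(1-\varepsilon')A$ and $c_0=\varepsilon'A'/8$, and let $Q'$ be $Q$ with $A'$ in place of $A$. Then $Q((1-\varepsilon')\zeta)\le Q'(\zeta)-4c_0\xi^2$. Replace $F$ by $F((1-\varepsilon')\zeta)\,e^{-2c_0(1+\zeta^2)/c}$. This gives $c\log|F|\le Q'-2c_0(1+|\zeta|^2)$.

Let $p_*$ be attained at $t_*$. Since $p_j(0)\le Q(0)=-1/2$, we have $t_*\ne0$, and by reflection we may take $t_*>0$. Finally, multiply $F$ by $e^{-c_0(\zeta-t_*)^2/c}$. Then $t_*$ is the only point at which any $p_j$ reaches $p_*$, and

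$$c\log|F(\zeta)|\le Q'(\zeta)-c_0(1+|\zeta|^2).\tag{15}$$

Every stratum that attains $p_*$ has $p_j'(t_*)=0$. So these strata share one value $\underline\tau_j=\tau_*$, and hence one value $q_j=q_*$. By (14), $q_*<1/2$. Let $N_*$ be their union. By B4 it satisfies the conditions of Lemma 2, and $|N_*|\ge L^{-C}n^{1-q_*}$.

Moreover, since $t_*\ne0$ and $\underline s_j>\underline\tau_j$,

$$\max_t\{c\log F(t)-rt^2/2\}-q_j<p_*\tag{16}$$

for $r=\underline s_j$ in every stratum, and for $r=\underline\tau_j$ in every stratum outside $N_*$.

**Step 2: perturbations that cannot be detected.** Let $m=\lfloor cL\rfloor$ and $T=\sqrt{m/c}$, so that $e^{T^2}\asymp n$. For real $x=Tx'$ and $\omega=T\omega'$, define $D=D_{x,\omega}$ by $\mathcal FD(T\zeta)=\Psi(\zeta)^m$, where

$$\Psi(\zeta)=F(\zeta-\omega')\exp\big[\{-\mathrm ix'(\zeta-\omega')+\tau_*\omega'(\zeta-\omega'/2)\}/c\big].$$

With $f=D_{0,0}*\phi_{\tau_*}$, we have

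$$D_{x,\omega}*\phi_{\tau_*}=f_{x,\omega},\qquad f_{x,\omega}(y):=e^{\mathrm i\omega y}f(y-x).$$

Restrict $(x,\omega)$ to the box $|x'|,|\omega'|\le c_1$. The shift and the exponential factor change the bound (15) by at most $Cc_1(1+|\zeta|)$. So for small $c_1$,

$$c\log|\Psi(\zeta)|\le Q'(\zeta)-c_0(1+|\zeta|^2)/2.\tag{17}$$

Let $\Delta=D'$, which has integral zero. Shifting the contour in the Fourier inversion formula gives, for every real $\xi$ and every $r\ge0$,

$$|\Delta*\phi_r(y)|\le T^2\int|\zeta|\,|\Psi(\zeta)|^m\,e^{-rT^2(t^2-\xi^2)/2-T\xi y}\,dt .$$

For $r=0$, use $Q'\le Q_0'$ and $\xi=y/(TA')$. For $r=\underline s_j$, use $Q'\le Q'_j$ and $\xi=y/\{2T(A'+\underline s_j)\}$. By (17), and since $2\alpha_j=1-q_j$,

$$|\Delta|\le L^Cn^{-c_0/2}\phi_{A'},\qquad |\Delta*\phi_{\underline s_j}(y)|^2\le L^Cn^{-(1-q_j)-c_0}\,e^{-y^2/C}\,\phi_{A'+\underline s_j}(y).\tag{18}$$

The factor $e^{-y^2/C}$ comes from the slack in $\xi^2$ in (17).

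Let $G_0=(1-\varpi)\delta_0+\varpi N(0,A')$. Obtain $G_1$ by adding to $G_0$ the signed density $\operatorname{Re}\Delta$ or $\operatorname{Im}\Delta$. For a small fixed $\varpi>0$ and large $n$, the first bound in (18) shows that $G_0$ and $G_1$ are probability laws in $\mathcal H(A,M)$.

The statistic $Z_i$ is sufficient for unit $i$. For $i\in N_j$, its law is obtained from $G*\phi_{\underline s_j}$ by adding independent noise. By the second bound in (18), the $\chi^2$-divergence for this unit is at most $L^Cn^{-(1-q_j)-c_0}$. Summing over units with B4, the KL divergence between the two laws of the data is at most $L^Cn^{-c_0}$. Their total variation distance therefore tends to zero, uniformly over the box.

**Step 3: the leading term of the change in risk.** By (2) and integration by parts,

$$\int\psi_i\Delta=\int\ell'_{\tau_i}(D*\phi_{\tau_i})-\int\ell'_{s_i}(D*\phi_{s_i}).$$

For $i\in N_j$, (4) bounds the two terms by $C\|D*\phi_r\|_*$, with $r=\underline\tau_j$ and $r=\underline s_j$ respectively.

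Put $\Psi_r(\zeta)=\Psi(\zeta)e^{-r\zeta^2/(2c)}$, so that $\mathcal F(D*\phi_r)(T\zeta)=\Psi_r(\zeta)^m$. By (17) and Cauchy's estimates, $\Psi_r$ and its first two derivatives have uniform Gaussian decay on $\mathbb R$. Since $\|h\|_*\le C\{\|\mathcal Fh\|_2+\|(\mathcal Fh)''\|_2\}$, we obtain

$$\|D*\phi_r\|_*\le L^C\sup_{\mathbb R}|\Psi_r|^{m-2},\qquad\text{and in particular}\qquad\|f\|_*\le L^Cn^{p_*+q_*}.\tag{19}$$

The supremum does not depend on $x'$ and is continuous in $\omega'$. After decreasing $c_1$, (16) therefore gives a $c_2>0$ such that, uniformly over the box,

$$\frac1{\kappa_n}\sum_i\int\psi_i\Delta=\frac{|N_*|}{\kappa_n}\,\mathcal J(f_{x,\omega})+O(n^{p_*-c_2}).\tag{20}$$

**Step 4: the leading term is large for some $(x,\omega)$.** Apply Lemma 2 with $\nu=t_*T$, choosing $\lambda$ so small that $c_1^2/(4\lambda t_*^2)>b_*+1$. Put $w^0(y)=w(y+a_1)$.

Fourier inversion in $\omega$ gives the reconstruction formula for the short-time Fourier transform (Gröchenig, 2001):

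$$\langle f,w^0\rangle\,w=\frac1{2\pi}\iint\langle w,w^0_{x,\omega}\rangle\,f_{x,\omega}\,dx\,d\omega.\tag{21}$$

The coefficients satisfy

$$|\langle w,w^0_{x,\omega}\rangle|=\sqrt{\frac{\pi}{\lambda\nu}}\,\exp\Big\{-\frac{\lambda\nu(x-a_1)^2}4-\frac{\omega^2}{4\lambda\nu}\Big\}.$$

Both $\mathcal Ff$ and $\mathcal Fw^0$ are nonnegative on $\mathbb R$. On $|z-\nu|\le1$, the first is at least $n^{p_*+q_*}/C$, because $t_*$ is a critical point of the maximizing $p_j$. The second is at least $L^{-C}$ there. Hence $\langle f,w^0\rangle\ge L^{-C}n^{p_*+q_*}$.

Apply $\mathcal J$ to (21). By Lemma 2, the left side has modulus at least $L^{-C}e^{-b_*\nu}n^{p_*+q_*}$. On the right, $|\mathcal J(f_{x,\omega})|\le C(1+|x|)\|f\|_*$. By (19) and the choice of $\lambda$, the region outside the box contributes at most $L^Ce^{-(b_*+1)\nu}n^{p_*+q_*}$. So some $(x,\omega)$ in the box satisfies

$$|\mathcal J(f_{x,\omega})|\ge L^{-C}e^{-b_*\nu}n^{p_*+q_*}=n^{p_*+q_*-o(1)}.$$

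By (20), for one of the two choices of $G_1$, the means of $\mathcal R_n(\beta,\sigma,g)$ under $G_0$ and $G_1$ differ by at least $n^{p_*-o(1)}$.

**Step 5: conclusion.** Under either law, $\mathcal R_n$ has variance $O(1/n)$. By (14), the separation $n^{p_*-o(1)}$ is of larger order than both $n^{-1/2}$ and $n^{-\mathcal E_*-\varepsilon}$. An estimator violating (a) would give a test between $G_0$ and $G_1$ whose two error probabilities have a sum bounded away from one along a subsequence. This contradicts Step 2.

For (b), the mean risk of the prior $\delta_\mu$ is $C_n\int(\gamma-\mu)^2dG$, where $C_n=\sum_iv_i^2/(2\sigma^2\kappa_n)\asymp1$.

The number $\psi_i(0)$ is positive because $g\ne\delta_0$. It is continuous in $(s_i,\tau_i)$, which ranges over a compact subset of $\{0<\tau<s\}$, so it is bounded away from zero. For small $\varpi$, the prior $\delta_0$ therefore has a smaller mean risk than $g$ under $(G_0+G_1)/2$. By continuity, some bounded $\mu_n$ makes the two mean risks equal.

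By (17), $|\mathcal FD|\le Cn^{-1/2}$ on the unit disc. So the first two moments of $\Delta$ are $O(n^{-1/2})$, and the mean risk of $\delta_{\mu_n}$ changes by $O(n^{-1/2})$ between $G_0$ and $G_1$.

The difference between the mean risks of $g$ and $\delta_{\mu_n}$ thus has opposite signs under $G_0$ and $G_1$, and its size is at least $n^{p_*-o(1)}$. The same testing argument proves (b). ∎

### 6.5 Proof of Theorem 3

**Step 1: an explicit harmonic function.** Put $a^2=8\alpha/(xA\sinh2x)$. Use the elliptic coordinates $\zeta=a\cosh(y/2+\mathrm i\theta)$, $y\ge0$, and define

$$H(\zeta)=\frac\alpha x\big\{y-2x+\tanh x+(\tanh x\cosh y-\sinh y)\cos2\theta\big\}.$$

This function is continuous on $\mathbb C$ and harmonic off $[-a,a]$.

For $k\in(0,1)$, let

$$f_k(y)=y-\sinh y+k(\cosh y+1),\qquad \tilde f_k(y)=y+\sinh y-k^{-1}(\cosh y-1).$$

Their derivatives are $\{k-\tanh(y/2)\}\sinh y$ and $\{\coth(y/2)-k^{-1}\}\sinh y$. So each has maximum value $2\operatorname{artanh}k$, attained at $y=2\operatorname{artanh}k$.

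We have $t^2=\frac{a^2}2(\cosh y+1)\cos^2\theta$ and $\xi^2=\frac{a^2}2(\cosh y-1)\sin^2\theta$. Hence

$$H-\frac{pt^2+\tilde p\,\xi^2}2=\frac\alpha x\big\{f_k(y)\cos^2\theta+\tilde f_{\tilde k}(y)\sin^2\theta-2x\big\},\tag{22}$$

where

$$k=\tanh x-\frac{2p}{A\sinh2x},\qquad \frac1{\tilde k}=\tanh x+\frac{2\tilde p}{A\sinh2x}.$$

For $(p,\tilde p)=(0,A)$ we get $k=\tilde k=\tanh x$. So $H\le Q_0$, with equality on the ellipse $y=2x$.

Now take $(p,\tilde p)=(\rho s,\,2A+\rho s)$. Using $s/A=\cosh x-1$, we get

$$k=\tanh(x/2)+d,\qquad 1/\tilde k=\coth(x/2)-d,\qquad d=(1-\rho)\{\tanh x-\tanh(x/2)\}.$$

Here $k/\tilde k=1+d\{\coth(x/2)-\tanh(x/2)-d\}\ge1$, so $\tilde k\le k$. By (22),

$$\max_{\mathbb C}\Big\{H-\frac{\rho st^2+(2A+\rho s)\xi^2}2\Big\}=\frac{2\alpha}x(\operatorname{artanh}k-x)=-2\alpha E_A(\rho),\tag{23}$$

and the maximum is attained at a real point $t_\rho>a$.

For $\rho=1$ we have $k=\tilde k=\tanh(x/2)$. So $H\le Q_1$, with equality on the ellipse $y=x$.

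**Step 2: the inequality.** An admissible function is subharmonic, and it is at most $H$ on both ellipses. By the maximum principle, $U\le H$ between them.

On the real axis inside the inner ellipse, $U-\rho st^2/2\le Q_1-\rho st^2/2$, and the right side is nondecreasing in $|t|$. Outside the outer ellipse, $U-\rho st^2/2\le-\rho st^2/2$, and the right side is decreasing in $|t|$. Each of these bounds equals $H-\rho st^2/2$ on the corresponding ellipse. So (23) gives $\mathcal E(\rho s)\ge2\alpha E_A(\rho)$.

**Step 3: equality.** If $\underline s_j\ge s$, then $Q_j\ge Q_1\ge H$. If $\underline s_j<s$, the hypothesis and (23) give $Q_j\ge H$. Thus $H\le Q$ on $\mathbb C$. It remains to approximate $H$ by admissible functions.

The logarithmic potential of the semicircle law $\mu$ on $[-a,a]$ is

$$V(\zeta)=\int\log|\zeta-t|\,d\mu(t)=\log(a/2)+\tfrac12(y+e^{-y}\cos2\theta).$$

Since $\cosh y\cos2\theta=\operatorname{Re}(2\zeta^2/a^2-1)$, we have $H=(2\alpha/x)V+\operatorname{Re}P$ for a quadratic polynomial $P$.

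Let $V_N=N^{-1}\log|\Pi_N|$, where $\Pi_N$ is the monic polynomial with zeros at $N$ equally spaced quantiles of $\mu$. Then $V_N\to V$ uniformly outside every neighborhood of $[-a,a]$. On $[-a,a]$, $V$ equals the harmonic polynomial $V_0=\log(a/2)+\operatorname{Re}(\zeta^2/a^2-1/2)$. Applying the maximum principle to $V_N-V_0$ inside a thin ellipse shows that $\limsup_N\sup_{\mathbb C}(V_N-V)\le0$.

So for each $\delta>0$, the function $(2\alpha/x)V_N+\operatorname{Re}P-\delta$ is admissible for large $N$. Hence $U(t_\rho)\ge H(t_\rho)$, and (23) gives $\mathcal E(\rho s)\le2\alpha E_A(\rho)$.

**Step 4: the bounds (3).** Strict concavity of $\tanh$ on $(0,\infty)$ gives $k<\tanh\{(1-\rho/2)x\}$, that is, $E_A(\rho)>\rho/2$. Letting $x\to0$ gives the limit. Finally, $1-k\ge\rho\{1-\tanh(x/2)\}\ge\rho e^{-x}$, so $\operatorname{artanh}k\le\frac12\{x+\log(2/\rho)\}$. ∎

### 6.6 Proof of Corollary 2

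By Proposition 1(ii), it suffices to treat $A<\infty$. Theorem 3 gives

$$q+\mathcal E(s/3)\ge\tfrac13+\tfrac16\ge\mathcal E(s/2),$$

so $\mathcal E_*=\mathcal E(s/2)$.

Write $E=E_A(1/2)$ and $\alpha_2=(1-q)/2$. If $\alpha_2\le E$, Theorem 3 gives $\mathcal E(s/2)=E$.

If $\alpha_2>E$, choose $\alpha'\in(0,1/2)$ with $2\alpha'E+1/2-\alpha'=\alpha_2$. Construct $H$ with $\alpha'$ in place of $\alpha$, and subtract $1/2-\alpha'$. By Step 1 of Section 6.5, the resulting function lies below $Q_0$, $Q_1$ and $Q_2$, and it touches $Q_2$ at a real point outside $[-a,a]$. The approximation in Step 3 then gives $\mathcal E(s/2)\le\alpha_2$. The reverse inequality is Proposition 1(i). ∎

## References

Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems* 35. arXiv:1806.09749.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 393–398.

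Butucea, C. and Comte, F. (2009). Adaptive estimation of linear functionals in the convolution model and applications. *Bernoulli* 15, 69–98.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* 16, 1390–1420.

George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* 34, 78–91.

George, E., Mukherjee, G. and Yano, K. (2021). Optimal shrinkage estimation of predictive densities under α-divergences. *Bayesian Anal.* 16, 1139–1155.

Gröchenig, K. (2001). *Foundations of Time-Frequency Analysis.* Birkhäuser.

Hildreth, C. and Houck, J. P. (1968). Some estimators for a linear model with random coefficients. *J. Amer. Statist. Assoc.* 63, 584–595.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* 117, 1149–1166.

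Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* 37, 1647–1684.

Kim, T. and Sen, B. (2026). Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood. arXiv:2603.27843.

Pensky, M. (2017). Minimax theory of estimation of linear functionals of the deconvolution density with or without sparsity. *Ann. Statist.* 45. arXiv:1411.1660.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Sarkar, A., Mukherjee, G. and Yano, K. (2026). Empirical Bayes predictive density estimation under covariate shift in large imbalanced linear mixed models. arXiv:2603.27984.

Sjöstrand, J. (1982). Singularités analytiques microlocales. *Astérisque* 95.

Xu, X. and Zhou, D. (2011). Empirical Bayes predictive densities for high-dimensional normal models. *J. Multivariate Anal.* 102, 1417–1428.
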